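# BEYOND THE $n^{-2/7}$ BARRIER: EXACT UNIFORM RATES OF DENSITY ESTIMATION FROM $m$ NEAREST NEIGHBOR DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Zhao found an infinitely differentiable density on the line for which the nearest neighbor estimate cannot converge uniformly faster than $n^{-2/7}$. We determine how much any method can extract from nearest neighbor distances. Let $f$ lie in a known Hölder ball of arbitrary order $\lambda>0$ on $R^d$, and let the estimate at $x$ be any function of the distances from $x$ to $m$ neighbors whose ranks do not depend on the data. We prove that the minimax uniform rate is $(\log n/n)^{\gamma_m}$, with constants independent of $m$, where $\gamma_m$ is given by an explicit piecewise linear recursion. For $d=1$ and $\lambda\ge 2m$ the first three exponents are $2/7$, $32/89$ and $199/510$. The unrestricted minimax rate is reached if and only if $m\ge\log\log n/\log z-O(1)$, where $z=z(\lambda)$ is explicit and is the golden ratio for $\lambda=4$. If each rank may depend on the distances already seen, that rate needs at least $\lceil\lambda/2\rceil$ and at most $\lceil\lambda/2\rceil+2$ distances, and exactly $\lceil\lambda/2\rceil$ when $\lambda>10$. All upper bounds hold almost surely.

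## §1. Introduction

Let $X_1,\dots,X_n$ be independent observations in $R^d$ with common density $f$. Write $R_k(x)$ for the Euclidean distance from $x$ to its $k$th nearest observation, and $v$ for the volume of the unit ball. The estimate of Loftsgaarden and Quesenberry [1] is

$$Y_k(x)=k/[nvR_k(x)^d]. \tag{1}$$

Devroye and Wagner [2] proved its uniform strong consistency. Continuing the work of Chen [3], Yang and Zhao [4] obtained the following results for $d=1$.

1) If $f$ is Hölder of order $\lambda\le2$, a suitable $k$ gives $\|Y_k-f\|_\infty=O((\log n/n)^{\lambda/(1+3\lambda)})$ a.s.

2) For some such $f$, no choice of $k$ gives $o(n^{-\lambda/(1+3\lambda)})$ a.s.

3) For some $f$ with bounded derivatives of all orders, no choice of $k$ gives $o(n^{-2/7})$ a.s.

Kernel estimates, in contrast, attain the minimax rate $(\log n/n)^{\lambda/(2\lambda+d)}$ for every $\lambda$ (see [5]). The loss in 1)–3) comes from regions where $f$ is small. Later work obtains better rates for (1) by assuming that $f$ is bounded away from zero [6], or that its derivatives decay with it [7]. Bias can also be reduced by combining several ranks [8], [9], [10].

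This leaves a basic question. Is the barrier in 3) a defect of formula (1), or is the information absent from the distance? If it is absent, what do $m$ distances contain, and how many are needed to use all the smoothness of $f$? We study these questions in every dimension and for every order of smoothness, with no lower bound on $f$.

Let $\|f\|_\lambda$ be the largest of the following numbers: the sup norms of the partial derivatives of $f$ of orders $0,\dots,\lceil\lambda\rceil-1$, and the Hölder constants, with exponent $\lambda-\lceil\lambda\rceil+1$, of those of order $\lceil\lambda\rceil-1$. Fix $d\ge1$, $\lambda>0$ and $L>0$, and let $\mathcal H$ be the set of densities on $R^d$ with $\|f\|_\lambda\le L$. Put

$$\delta=\frac{\log n}{n},\qquad \gamma=\frac{\lambda}{2\lambda+d}.$$

We consider all estimators of the form

$$T(x)=\Phi_x\big(R_{k_1}(x),\dots,R_{k_m}(x)\big), \tag{2}$$

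where $\Phi_x$ is an arbitrary Borel function. It and the ranks may depend on $n,x,d,\lambda,L$. We say that the ranks are *fixed* if they do not depend on the data. We say that they are *successive* if each $k_j$ may also be a Borel function of $R_{k_1}(x),\dots,R_{k_{j-1}}(x)$. A sequence of estimators *attains the rate* $\varepsilon_n$ if $\sup_{f\in\mathcal H}P_f\{\|T-f\|_\infty>C\varepsilon_n\}\to0$ for some $C$. Outer probability is used where necessary.

To describe the exponents, put

$$s=\lceil\lambda/2\rceil,\qquad w_1=\dots=w_{s-1}=2,\qquad w_s=\lambda-2(s-1). \tag{3}$$

Given $m\ge1$ and $b>0$, set $\tau_m=0$ and define $\tau_{m-1},\dots,\tau_0$ in turn. At step $j$ let $a_j=\min(s,m-j)$. For $\tau\ge0$ let $\sigma_1=(b+2\tau_{j+1}-\tau)/d$ and

$$\sigma_i=\max\Big\{\frac{b+2\tau_{j+i}-\tau}{d},\ \frac{b+2\tau_{j+i}-1+2(\sigma_1+\dots+\sigma_{i-1})}{d+2i-2}\Big\},\quad 2\le i\le a_j. \tag{4}$$

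Then put

$$F_j(\tau)=\sum_{i=1}^{a_j}w_i\sigma_i,\qquad \tau_j=\min\{\tau\ge0:F_j(\tau)\le1\}. \tag{5}$$

Lemma 1 shows that $\tau_0=1$ for exactly one value $b=b_m$. We define $\gamma_m=1/(2+b_m)$.

**Theorem 1.** *There are positive constants $c,C,n_0$, depending only on $d,\lambda,L$, such that the following holds for all $n\ge n_0$ and all $m\ge1$. Some estimator with $m$ fixed ranks satisfies*

$$\sup_{f\in\mathcal H}P_f\{\|T-f\|_\infty>C\delta^{\gamma_m}\}\le n^{-2}, \tag{6}$$

*and every estimator with $m$ fixed ranks satisfies*

$$\sup_{f\in\mathcal H}P_f\{\|T-f\|_\infty\ge c\,\delta^{\gamma_m}\}\ge 1/8. \tag{7}$$

**Theorem 2.** *Let $z>1$ be the positive root of*

$$w_1z^{-1}+\dots+w_sz^{-s}=\lambda/2. \tag{8}$$

*Then $\gamma-\gamma_m$ lies between two positive multiples of $z^{-m}$. Estimators with $m_n$ fixed ranks can attain the rate $\delta^\gamma$ if and only if*

$$m_n\ge\frac{\log\log n}{\log z}-O(1).$$

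**Theorem 3.** *Let $m^*$ be the least $m$ for which estimators with $m$ successive ranks can attain the rate $\delta^\gamma$. Then*

$$\lceil\lambda/2\rceil\le m^*\le\lceil\lambda/2\rceil+2.$$

*Moreover $m^*=\lceil\lambda/2\rceil$ if $\lambda>10$, and $m^*=2$ if $\lambda\le2$. The estimators giving these upper bounds fail with probability at most $n^{-2}$ for large $n$.*

By the Borel–Cantelli lemma, all our upper bounds are strong convergence rates. The lower bounds are minimax statements, in which the unfavorable density may depend on $n$. For $2<\lambda\le10$ we determine $m^*$ only to within two.

For $m=1$ the recursion gives $\gamma_1=w_1/(3w_1+d)$ with $w_1=\min(\lambda,2)$. Thus no function of one distance improves the worst-case rate in 1), including its logarithm, or passes the exponent $2/7$ in 3). For $\lambda\le2$ the recursion is linear, and $b_m=d/\lambda+1/(2^m-1)$.

The main case is $\lambda>2$. Once $\lambda\ge2m$, all the weights in (5) equal 2, and further smoothness is of no use. So each $m$ has its own barrier. For $d=1$ and $\lambda\ge2m$, substitution in (4) and (5) gives:

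| $m$ | $b_m$ | $\tau_1,\dots,\tau_{m-1}$ | $\gamma_m$ |
|---|---|---|---|
| 1 | $3/2$ | none | $2/7$ |
| 2 | $25/32$ | $9/32$ | $32/89$ |
| 3 | $112/199$ | $299/796,\ 25/398$ | $199/510$ |

All three exponents are below $2/5$, which a single count in an interval of fixed length achieves with only two derivatives. For $\lambda=4$, equation (8) reads $z^2=z+1$.

The recursion can be read as follows. With target accuracy $\varepsilon$, the $j$th rank is accurate where the density is below $\varepsilon^{\tau_j}$. Just above that height, the bias must be removed with the next ranks. Their effective radii are $\varepsilon^{\sigma_i}$, and the remaining bias is $\varepsilon^{F_j}$. The second entry in (4) expresses $f\ge0$: a perturbation that vanishes at several radii grows between them, and the density must be large enough to carry it.

Several ingredients come from elsewhere. Extrapolation in the squared radius is the device of [10], and is related to the signed weights of [8] and the expansion in [9]. Ranks are chosen from a preliminary density estimate in [7] and [11]. The small variance in regions of low density is exploited in [12]. Doubly exponential grids and $\log\log n$ thresholds occur for batched bandits [13]. The use of many separated perturbations is the usual approach to lower bounds in sup norm. We know of no published lower bound for arbitrary functions of a given number of distances.

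Below, $c$ and $C$ are positive constants depending only on $d,\lambda,L$, unless stated otherwise. The symbol $\asymp$ means equality up to such constants, and $n$ is sufficiently large.

## §2. The Exponents $\gamma_m$

**Lemma 1.** *There is exactly one $b_m>0$ for which $\tau_0=1$. For $b=b_m$ we have $1=\tau_0\ge\tau_1\ge\dots\ge\tau_m=0$ and*

$$b_m-d/\lambda\asymp z^{-m},\qquad \tau_j\le Cz^{-j}\ \ (j\le m),\qquad \tau_j\ge cz^{-j}\ \ (j\le m-s). \tag{9}$$

*Proof.* By induction on $i$, each $\sigma_i$ is continuous, strictly increasing in $b$, nondecreasing in $\tau_{j+1},\tau_{j+2},\dots$, and strictly decreasing to $-\infty$ in $\tau$. Hence $\tau_j$ is a continuous nondecreasing function of $b$, strictly increasing where it is positive.

If $\tau$ and all the $\tau_{j+i}$ vanish, then $\sigma_i=b/d$, and the first entry in (4) exceeds the second by $1/(d+2i-2)$. So $\tau_0=0$ for $b\le d/\lambda$. Since $\sigma_i\ge(b-\tau)/d$, we have $\tau_0>1$ for large $b$. Thus $b_m$ exists and is unique, and $\theta=b_m-d/\lambda$ is positive.

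Suppose that $\tau_{j+1}\ge\dots\ge\tau_m$ and $\tau_{j+1}>0$. At $\tau=\tau_{j+1}$, the $\sigma_i$ of step $j$ are at least those of step $j+1$, whose weighted sum is 1. If step $j$ has one more term, the weights of the common terms all equal 2, and the second entry in (4) shows that the new term is positive. Hence $F_j(\tau_{j+1})\ge1$, and $\tau_j\ge\tau_{j+1}$. This proves the monotonicity.

Keeping only the first entries in (4), we get

$$\tau_j\ge\theta+\frac2\lambda\sum_{i=1}^sw_i\tau_{j+i},\qquad j\le m-s. \tag{10}$$

Let $\bar\tau_j$ satisfy (10) with equality, with $\bar\tau_j=0$ for $j>m-s$. Then $\tau_j\ge\bar\tau_j$. Both $\bar\tau_j+\theta$ and $z^{-j}$ satisfy the corresponding homogeneous recursion, which has positive coefficients. Comparing their initial values gives

$$\theta z^{m-j-s+1}\le\bar\tau_j+\theta\le\theta z^{m-j}. \tag{11}$$

For $j\le m-s$ we have $\bar\tau_j\ge\theta$, and so $\tau_j\ge c\theta z^{m-j}$. Taking $j=0$ gives $\theta\le Cz^{-m}$. The finitely many $m<s$ are absorbed in $C$. The same comparison, started from the $s$ values $\tau_{j-s+1},\dots,\tau_j$, which are all at least $\tau_j$, gives $1=\tau_0\ge z^{j-s+1}\tau_j$ for $j\ge s-1$. So $\tau_j\le Cz^{-j}$ for all $j$.

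It remains to prove $\theta\ge cz^{-m}$. By continuity there is $c_1\in(0,1)$ such that the first entries in (4) are the larger ones whenever $\theta$, $\tau$ and the $\tau_{j+i}$ lie in $[0,c_1]$. We may also assume $2(s-1)(d/\lambda+c_1)<d$. Suppose that $\theta z^m\le c_1$. Then all $\bar\tau_j\le c_1$ by (11), and downward induction gives $\tau_j=\bar\tau_j$ for every $j$. This contradicts $\tau_0=1$. ∎

We shall use the recursion in multiplicative form. Take $b=b_m$ and put

$$\varepsilon=\delta^{\gamma_m},\qquad t_j=\varepsilon^{\tau_j},\qquad p_j=\delta t_j^2/\varepsilon^2=\varepsilon^{b+2\tau_j}. \tag{12}$$

Then $\varepsilon\le n^{-c}$, $\ \varepsilon=t_0\le\dots\le t_m=1$, and $\delta=p_0\le\dots\le p_m\le\varepsilon^{d/\lambda}$.

**Lemma 2.** *Fix $j<m$. Let $a=a_j$ and $\rho_i=\varepsilon^{\sigma_i}$, where the $\sigma_i$ are those of step $j$ at $\tau=\tau_j$. Then*

$$p_{j+i}=\rho_i^d\max\Big\{t_j,\ \varepsilon\prod_{l<i}(\rho_i/\rho_l)^2\Big\}, \tag{13}$$

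$$\prod_{i\le a}\rho_i^{w_i}\ge\varepsilon,\quad\text{with equality if }t_j<1, \tag{14}$$

$$\rho_1\le\dots\le\rho_a,\qquad \rho_i^{\lambda+d}\le p_{j+i}. \tag{15}$$

*If $t_j=1$, all the $\rho_i$ equal $\varepsilon^{b/d}$.*

*Proof.* Relations (13) and (14) restate (4) and (5), and the last assertion follows from $\tau_j=\dots=\tau_m=0$. The right side of (13) increases with $\rho_i$. If $\rho_i$ is replaced by $\rho_{i-1}$, it becomes $p_{j+i-1}\le p_{j+i}$. Hence $\rho_{i-1}\le\rho_i$.

The last inequality in (15) is clear if $t_j=1$. If $t_j<1$, put $W=w_1+\dots+w_a\le\lambda$. By (14),

$$\varepsilon\prod_{l<i}(\rho_i/\rho_l)^2=\rho_i^{2i-2}\prod_{l\ge i}\rho_l^{w_l}\ge\rho_i^W.$$

So $\rho_i^{W+d}\le p_{j+i}<1$, and (15) follows. ∎

## §3. Strong Convergence Rate with Fixed Ranks

For $f\in\mathcal H$ and $x\in R^d$, let $g(r)$ be the mean of $f$ over the ball $B(x,r)$. Put $G(r)=vr^dg(r)$ and $g^*(r)=g(r)+r^\lambda$. All bounds are uniform in $f$ and $x$, and we omit $x$ from the notation.

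**Lemma 3.** *There are numbers $\beta_0=f(x),\beta_1,\dots,\beta_{s-1}$ such that, for all $r>0$,*

$$\Big|g(r)-\sum_{i<s}\beta_ir^{2i}\Big|\le Cr^\lambda,\qquad \sup_{B(x,r)}f+\sum_{i<s}|\beta_i|r^{2i}\le Cg^*(r). \tag{16}$$

*Consequently*

$$cg^*(r)\le g^*(r')\le C(r'/r)^\lambda g^*(r),\qquad r\le r'. \tag{17}$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil\lambda\rceil-1$. Then $|f-P|\le Cr^\lambda$ on $B(x,r)$. Terms of odd degree have mean zero, which gives the first inequality. Since $f\ge0$, the mean of $|P|$ over $B(x,r)$ is at most $Cg^*(r)$. After scaling to the unit ball, the equivalence of norms on polynomials of bounded degree gives the second inequality. Thus $g^*(r)\asymp\sum|\beta_i|r^{2i}+r^\lambda$, which implies (17). ∎

Let $\mu$ and $\mu_n$ be the true and the empirical measure.

**Lemma 4.** *There is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which*

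$$|\mu_n(B)-\mu(B)|\le C\big(\sqrt{\delta\mu(B)}+\delta\big) \tag{18}$$

*for all open or closed balls $B$, their complements, and their differences. There is $K_0\ge1$ such that on $\Omega_n$, for all $x$ and all $K_0\log n\le k\le n$,*

$$0.9\le nG(R_k)/k\le1.1,\qquad |Y_k-g(R_k)|\le CY_k\sqrt{\log n/k}. \tag{19}$$

*Proof.* These sets form a class of finite VC dimension, and (18) follows from the relative deviation inequalities of Vapnik and Chervonenkis ([14], Theorem 5.1). The open and closed balls of radius $R_k$ both have probability $G(R_k)$, and $k/n$ lies between their empirical measures. Hence $|nG(R_k)/k-1|\le C\sqrt{\log n/k}$ for $k\ge\log n$. Since $g(R_k)=Y_k\,nG(R_k)/k$, (19) follows. ∎

The next lemma extrapolates to radius zero, stopping before the first distance that is too large. Such a distance is still useful, because it shows that $f$ has little mass nearby, and (16) then bounds all the Taylor coefficients.

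**Lemma 5.** *Let $1\le a\le s$, and let $k_1,\dots,k_a$ be ranks with $k_1\ge K_0\log n$ and $k_{i+1}\ge2k_i$. Write $r_i=R_{k_i}$. Let $\varepsilon>0$ and $0<\rho_1\le\dots\le\rho_a\le1$ be any numbers. Suppose that $\Omega_n$ occurs and that, for a constant $A$,*

(a) $Y_{k_i}\sqrt{\log n/k_i}\le A\varepsilon$ *and* $\rho_i^{\lambda+d}\le Ak_i/n$ *for all $i$;*

(b) $\prod_{i\le a}\rho_i^{w_i}\le A\varepsilon$;

(c) $g(\rho_i)\le A\big(\rho_i^\lambda+\varepsilon\prod_{l<i}(\rho_i/\rho_l)^2\big)$ *whenever* $r_i>\rho_i$.

*Let $\nu\in\{0,\dots,a\}$ be the largest integer such that $r_i\le\rho_i$ for all $i\le\nu$, and put*

$$T=\sum_{i\le\nu}Y_{k_i}\prod_{l\le\nu,\ l\ne i}\frac{r_l^2}{r_l^2-r_i^2}. \tag{20}$$

*Then $|T-f(x)|\le C\varepsilon$, where $C$ also depends on $A$.*

*Proof.* For $i<\nu$, (19), (16) and (a) give

$$0.35\,\frac{k_{i+1}}n\le G(r_{i+1})-G(r_i)\le Cg^*(r_{i+1})(r_{i+1}^d-r_i^d)\le C\frac{k_{i+1}}n\Big(1-\frac{r_i^d}{r_{i+1}^d}\Big).$$

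So $r_i/r_{i+1}\le1-c$. The coefficient of $Y_{k_i}$ in (20) is therefore at most $C\prod_{l<i}(r_l/r_i)^2\le C$ in absolute value. By (a) and (19), replacing each $Y_{k_i}$ by $g(r_i)$ changes $T$ by at most $C\varepsilon$. Call the result $T'$. The coefficients in (20) reproduce the value at 0 of every polynomial in $r^2$ of degree less than $\nu$.

If $\nu=s$, then (16) and (b) give

$$|T'-f(x)|\le C\sum_{i\le s}r_i^\lambda\prod_{l<i}(r_l/r_i)^2\le C\prod_{l\le s}r_l^{w_l}\le C\varepsilon.$$

Let $\nu<s$, so that $2\nu<\lambda$. For $i\le\nu$ and $r\ge r_\nu$, (16) gives

$$\Big|g(r_i)-\sum_{l<\nu}\beta_lr_i^{2l}\Big|\le Cg^*(r)(r_i/r)^{2\nu}.$$

Hence

$$|T'-f(x)|\le Cg^*(r)\prod_{l\le\nu}(\rho_l/r)^2. \tag{21}$$

For $\nu=0$ we have $T'=0$, and (21) holds for every $r>0$ by (16).

If $\nu=a$, take $r=1$ in (21) and use (b). If $\nu<a$, take $r=\rho_{\nu+1}$. Since $r\le\rho_l\le1$ for $l>\nu$, condition (b) gives $r^\lambda\le A\varepsilon\prod_{l\le\nu}(r/\rho_l)^2$. By (c), the same bound holds for $g^*(r)$ with another constant. So (21) is again at most $C\varepsilon$. ∎

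We set $T=0$ when (20) is undefined, which does not happen on $\Omega_n$.

**Proof of (6).** Put $m_0=\lceil\log\log n/\log z\rceil$. By Lemma 1,

$$\delta^{\gamma_m}\asymp\delta^\gamma\qquad\text{for all }m\ge m_0. \tag{22}$$

An estimator may ignore some of its distances, so we may assume $m\le m_0$. With the notation (12), let

$$k_0=0,\qquad k_j=\max\{2k_{j-1},\lceil K_0np_j\rceil\},\quad 1\le j\le m.$$

We claim that $k_j\asymp np_j$. It suffices to bound $2^{j-i}p_i/p_j$ for $i\le j$. This is immediate when $j-i$ is bounded. When $j-i$ exceeds a large constant, (9) gives $\tau_i-\tau_j\ge cz^{-i}$. Also $\log(1/\varepsilon)\ge c\log n\ge cz^j$. Hence $p_i/p_j\le\exp(-cz^{j-i})$, which proves the claim. In particular $k_m\le n$.

At the point $x$, let $j$ be the largest index with $Y_{k_j}>2Lt_j$, and let $j=0$ if there is none. On $\Omega_n$ all these estimates are less than $2L$. So $t_j<1$, $j<m$, and equality holds in (14). Define $T$ by (20), using the ranks $k_{j+1},\dots,k_{j+a_j}$ and the radii $K\rho_i$. Here the $\rho_i$ are those of Lemma 2 and $K$ is a large constant. (If $j=m$, put $T=0$.) By (15), $K\rho_i\le1$ for large $n$.

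We check the conditions of Lemma 5 on $\Omega_n$. For $l>j$,

$$Y_{k_l}\sqrt{\log n/k_l}\le2Lt_l\sqrt{\delta/p_l}=2L\varepsilon.$$

Together with (15) this gives (a), and (14) gives (b).

For (c), suppose that $r=K\rho_i<R_{k_{j+i}}$. Then $G(r)\le Cp_{j+i}$, and (13) yields

$$g(r)\le CK^{-d}\max\Big\{t_j,\ \varepsilon\prod_{l<i}(\rho_i/\rho_l)^2\Big\}.$$

If the second entry attains the maximum, as it does when $j=0$, then (c) holds. Otherwise $j\ge1$, and $Y_{k_j}>2Lt_j$ implies $R_{k_j}^d\le Cp_j/t_j\le C\rho_1^d\le r^d$. By (19) and (16),

$$Lt_j\le g(R_{k_j})\le Cg^*(r)\le CK^{-d}t_j+Cr^\lambda.$$

These constants do not depend on $K$. For $K$ large we obtain $t_j\le Cr^\lambda$, and hence $g(r)\le Cr^\lambda$. So (c) holds in this case too.

Lemma 5 now gives $\|T-f\|_\infty\le C\varepsilon$ on $\Omega_n$. ∎

## §4. The Order Which Fixed Ranks Cannot Pass

We first show that selected order statistics carry no more information than the counts between the corresponding population quantiles, up to a constant factor and a bounded amount for each rank. Write $\psi[u,u']=(\psi(u')-\psi(u))/(u'-u)$.

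**Lemma 6.** *Let $\psi\in C^1[0,1]\cap C^2(0,1]$ satisfy $\psi(0)=\psi(1)=0$, $|\psi'|\le1/2$ and $|u\psi''(u)|\le A$. Let $G_1$ be an absolutely continuous distribution function, and let $G_0=G_1-\psi(G_1)$. Given $0=k_0<k_1<\dots<k_{J+1}=n+1$, put $q_i=k_i/(n+1)$ and $\kappa_i=k_i-k_{i-1}$. Let $\Lambda$ be the likelihood ratio, of $G_1$ against $G_0$, of the order statistics of ranks $k_1,\dots,k_J$ in a sample of size $n$. Then*

$$E_1(\log\Lambda)_+\le4\sum_{i=1}^{J+1}\kappa_i\,\psi[q_{i-1},q_i]^2+C(J+1), \tag{23}$$

*where $C$ depends only on $A$.*

*Proof.* Let $U_1,\dots,U_J$ be the values of $G_1$ at these order statistics. Put $U_0=0$, $U_{J+1}=1$ and $\xi_i=\psi[U_{i-1},U_i]$. The joint density of order statistics gives

$$\Lambda=\prod_{i\le J+1}(1-\xi_i)^{-(\kappa_i-1)}\prod_{i\le J}(1-\psi'(U_i))^{-1}.$$

Hence $\log\Lambda\le\sum\kappa_i(\xi_i+\xi_i^2)+2J+1$. Put $W_i=\kappa_i-(n+1)(U_i-U_{i-1})$. Since $\sum(U_i-U_{i-1})\xi_i=0$, we have $\sum\kappa_i\xi_i=\sum W_i\xi_i$. Therefore

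$$(\log\Lambda)_+\le2\sum\kappa_i\xi_i^2+\sum W_i^2/\kappa_i+2J+1. \tag{24}$$

Under $G_1$ the $U_i$ are uniform order statistics, so $E_1W_i^2\le\kappa_i$ and $E_1(U_i-q_i)^2\le q_i/(n+1)$.

For $u<u'$, both partial derivatives of $\psi[u,u']$ are bounded by $C/u'$. This follows from the bound on $\psi'$ if $u\le u'/2$, and from the bound on $\psi''$ otherwise. Thus, when $U_i\ge q_i/2$,

$$|\xi_i-\psi[q_{i-1},q_i]|\le C(|U_{i-1}-q_{i-1}|+|U_i-q_i|)/q_i.$$

This also holds when $U_i<q_i/2$, because the left side is at most 1. Since $\kappa_i\le(n+1)q_i$, we get $\kappa_iE_1\xi_i^2\le2\kappa_i\psi[q_{i-1},q_i]^2+C$. Now take expectations in (24). ∎

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Fix also a smooth density $\varphi$ that vanishes on $B(0,8)$ and has $\|\varphi\|_\lambda\le L/2$. If $D$ is smooth on $[0,\infty)$ and is a polynomial in $r^2$ near 0, put

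$$D^\sharp(x)=D(|x|)+|x|D'(|x|)/d.$$

This function is smooth, $D^\sharp(0)=D(0)$, and its mean over $B(0,r)$ is $D(r)$. In particular, it has integral zero when $D$ has compact support.

**Proof of (7).** First let $m\le m_0$. We may assume $k_1<\dots<k_m$ at each $x$. Put $q_i=k_i/(n+1)$ and use the notation (12).

*Step 1. A height that the ranks serve badly.* Let $j(x)$ be the largest index with $q_j<p_j$, or 0 if there is none. Some value $j$ is taken on a subset $E$ of the unit ball of outer measure at least $v/(m+1)$. At the points of $E$,

$$q_i<p_j\quad(i\le j),\qquad q_i\ge p_i\quad(i>j). \tag{25}$$

Put $t=t_j$ and $a=\min(s,m-j)$. If $a\ge1$, let the $\rho_i$ be as in Lemma 2. Define $\Psi$ and $r_0>0$ by

$$\Psi(r)=\varepsilon\prod_{1\le l<a}(1+r^2/\rho_l^2),\qquad r_0^\lambda=\varepsilon\prod_{1\le l<a}(r_0/\rho_l)^2.$$

We claim that

$$r_0\le n^{-c},\qquad tr_0^d\ge\delta,\qquad r_0\ge\rho_a\ \text{ if }a\ge1,\qquad r_0=\rho_s\ \text{ if }a=s. \tag{26}$$

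If $a=0$, then $t=1$ and $r_0=\varepsilon^{1/\lambda}$, and the claim is clear. If $a\ge1$, (14) gives $r_0^{\lambda-2(a-1)}\le\rho_a^{w_a}$. When $t<1$ this is an equality, so $r_0\ge\rho_a$. When $t=1$, the $\rho_i$ are equal and $\rho_a^\lambda<\varepsilon$, so again $r_0\ge\rho_a$. The claim now follows from (15) and $t\rho_1^d=p_{j+1}$.

*Step 2. The null density.* Choose a maximal set of points $x_1,\dots,x_N\in E$ with mutual distances at least $4r_0$. Then $N\ge cr_0^{-d}/(m+1)\ge n^c$. Put

$$f_0(x)=c_0\Big[t\chi\Big(\frac{|x|}8\Big)+\sum_{l=1}^N\Psi(|x-x_l|)\,\chi\Big(\frac{|x-x_l|}{2r_0}\Big)\Big]+c'\varphi(x),$$

where $c'$ makes the integral equal to 1. By (26), the coefficients of the polynomial $u\mapsto\Psi(r_0u)$ are $O(r_0^\lambda)$. The terms of the sum live on disjoint balls, so the bracket has Hölder norm at most $C$. For a small constant $c_0$ we therefore have $c'\in[1/2,1]$ and $\|f_0\|_\lambda\le3L/4$.

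At distance $r\le r_0$ from $x_l$, the density $f_0$ equals the nondecreasing function $\phi(r)=c_0(t+\Psi(r))$. Let $G_0(r)$ be its integral over $B(x_l,r)$. Then $G_0(2r)\ge2G_0(r)$ for $2r\le r_0$. Also $\Psi(\rho_i)\le2^s\varepsilon\prod_{l<i}(\rho_i/\rho_l)^2$. By (13) and (25), we may fix $c_0$ so small that

$$G_0(\rho_i)\le p_{j+i}\le q_{j+i},\qquad 1\le i\le a. \tag{27}$$

*Step 3. The alternatives.* Fix $l$ and consider the ranks used at $x_l$. Let $\nu$ be the number of $i\ge1$ with $q_{j+i}<G_0(r_0/16)$. For $1\le i\le\nu$, define $r_i$ by $G_0(r_i)=q_{j+i}$. By (26) and (27), we have $\nu\le a$, $\nu<s$ and $r_i\ge\rho_i$. There are two cases.

Case A: $\nu<a$ or $a=0$. Put $r_*=r_0/16$.

Case B: $\nu=a\ge1$, so that $a=m-j<s$. Put $r_*=4r_a<r_0/4$.

For a small constant $\eta>0$, let

$$D(r)=\eta\varepsilon\prod_{i\le\nu}(r^2/r_i^2-1),\qquad D_*(r)=D(r)\chi(r/r_*).$$

The constants $C$ in the rest of this proof do not depend on $\eta$. In both cases,

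$$|r^kD_*^{(k)}(r)|\le C\eta\Psi(r),\qquad k=0,1,2. \tag{28}$$

In Case B this uses the fact that $r^2/r_a^2\le16$ on the support of $D_*$. For small $\eta$ we get $|D_*^\sharp|\le\phi/3$. Thus $\tilde f_l=f_0+D_*^\sharp(\cdot-x_l)$ is a density. Denote the corresponding law of the sample by $\tilde P_l$.

In Case A, the scaling argument of Step 2 gives $\|D_*^\sharp\|_\lambda\le C\eta$. So $f_l=\tilde f_l$ belongs to $\mathcal H$.

In Case B, $\tilde f_l$ need not belong to $\mathcal H$, and we put instead

$$f_l(x)=f_0(x)+\chi(|x-x_l|)D^\sharp(x-x_l)-c''\varphi(x),$$

where $c''$ makes the integral equal to 1. By (14), the coefficients of $D$ are $O(\eta)$, and hence $c''=O(\eta)$. Moreover $D\ge0$ and $D'\ge0$ on $[r_a,\infty)$. So $f_l$ is nonnegative and belongs to $\mathcal H$. It agrees with $\tilde f_l$ on $B(x_l,2r_a)$. This ball has mass at least $G_0(2r_a)\ge2q_m$, and $k_m\ge\log n$ by (25). By Chebyshev's inequality, it contains the $k_m$ nearest neighbors of $x_l$ with probability $1-o(1)$.

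In both cases, then, the laws of the $m$ distances at $x_l$ under $f_l$ and $\tilde f_l$ differ by $o(1)$ in total variation, and $|f_l(x_l)-f_0(x_l)|=\eta\varepsilon$. Here and below, $o(1)$ is uniform in $l$, $m$ and the ranks.

*Step 4. The likelihood ratios.* Put $k^*=\lceil(n+1)G_0(r_0/2)\rceil$. By (26), $k^*\ge c\log n$. By Chebyshev's inequality, the event

$$\Gamma_l=\{r_0/4<R_{k^*}(x_l)<r_0\}$$

has $\tilde P_l$-probability $1-o(1)$. Let $\Lambda_l$ be the likelihood ratio, of $\tilde f_l$ against $f_0$, of the distances from $x_l$ with ranks $k_i<k^*$ and with rank $k^*$.

Put $M(r)=vr^dD_*(r)$ and $G_1=G_0+M$. Define $\psi$ by $\psi(G_1(r))=M(r)$ for $r\le r_0$, and extend it by zero to $[0,1]$. Then

$$\psi'(G_1(r))=D_*^\sharp/(\phi+D_*^\sharp)$$

at radius $r$, so $|\psi'|\le1/2$. From (28), $r\phi'\le C\phi$ and $G_1\le CrG_1'$ on $(0,r_0]$, we get $|u\psi''(u)|\le C$. Thus Lemma 6 applies.

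By construction, $\psi$ vanishes at every $q_i$ with $i>j$, and at $k^*/(n+1)$. By (25), it therefore agrees with

$$\psi_1(u)=\psi(u)\chi(u/(2p_j))$$

at all the points occurring in (23). By the Cauchy–Schwarz inequality, the sum in (23) is at most $(n+1)\int(\psi_1')^2$.

If $r\le r_0$ and $G_1(r)\le2p_j$, then $r^d\le Cp_j/t$. When $a\ge1$ this gives $r\le C\rho_1$, so in all cases $\Psi(r)\le C\varepsilon$. Hence $|\psi'|\le C\eta\varepsilon/t$ on $[0,2p_j]$, and the same bound holds for $|\psi_1'|$. Lemma 6 and (12) give

$$\tilde E_l(\log\Lambda_l)_+\le Cnp_j\eta^2\varepsilon^2/t^2+C(m+2)=C\eta^2\log n+C(m+2).$$

Since $N\ge n^c$ and $m\le m_0$, Markov's inequality lets us fix $\eta$ so that

$$\tilde P_l\{\Lambda_l>\sqrt N\}\le1/4. \tag{29}$$

*Step 5. Combining the points.* Distances of large rank at different points are dependent. The rank $k^*$ was introduced to deal with this. Let $S_l$ consist of the distances from $x_l$ with ranks $k_i<k^*$ and with all ranks $\ge k^*$. Then $T(x_l)$ is a function of $S_l$. On $\Gamma_l$, the distances beyond $R_{k^*}(x_l)$ have the same conditional law under $\tilde P_l$ and $P_0$. So on $\Gamma_l$, $\Lambda_l$ is also the likelihood ratio of $S_l$.

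Let $Z_l$ equal $\Lambda_l$ on $\Gamma_l\cap\{\Lambda_l\le\sqrt N\}$, and 0 elsewhere. It depends only on the observations in $B(x_l,r_0)$. Let $n_l$ be their number. On $\Gamma_l$, $n_l$ is a function of $S_l$. Hence, for every integer $u$,

$$E_0[Z_l;\ n_l=u]\le\tilde P_l\{n_l=u\}=P_0\{n_l=u\}.$$

Under $P_0$ and given $n_1,\dots,n_N$, the $Z_l$ are thus independent, with means at most 1 and variances at most $\sqrt N$. Their average $\bar Z$ satisfies $E_0(\bar Z-1)_+\le N^{-1/4}$.

Suppose that (7) fails with $c=\eta/2$. Let $A_l=\{|T(x_l)-f_0(x_l)|\ge\eta\varepsilon/2\}$. Then $P_0(\bigcup A_l)<1/8$, while $\tilde P_l(A_l)\ge7/8-o(1)$ by Step 3. By (29), $E_0[Z_l;A_l]\ge1/2$. Therefore

$$\frac12\le E_0\Big[\bar Z;\ \bigcup_lA_l\Big]\le\frac18+N^{-1/4},$$

which is false for large $n$. This proves (7) for $m\le m_0$.

*Step 6. Large $m$.* For $m>m_0$, by (22) it suffices to prove the classical lower bound $c\delta^\gamma$ for arbitrary estimators. Use the construction above with $\varepsilon=\delta^\gamma$, $t=1$, $a=\nu=0$, and with $E$ the unit ball. Let $\Lambda_l$ now be the likelihood ratio of the whole sample, and omit $\Gamma_l$. The Kullback–Leibler divergence is at most $Cn\eta^2\varepsilon^2r_0^d=C\eta^2\log n$, and $\tilde E_l(\log\Lambda_l)_+$ exceeds it by at most 1. So (29) holds, and Step 5 applies with $S_l$ equal to the whole sample. The proof of Theorem 1 is complete. ∎

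**Proof of Theorem 2.** Since $\gamma=1/(2+d/\lambda)$, (9) gives $\gamma-\gamma_m\asymp z^{-m}$. Hence

$$\log(\delta^{\gamma_m}/\delta^\gamma)\asymp z^{-m}\log n.$$

The constants in Theorem 1 do not depend on $m$. So the rate $\delta^\gamma$ can be attained if and only if $z^{-m_n}\log n$ is bounded. ∎

## §5. Convergence Rate with Successive Ranks

**Proof of the upper bounds in Theorem 3.** Put $\varepsilon=\delta^\gamma$ and $h=\varepsilon^{1/\lambda}$, so that $\delta=\varepsilon^2h^d$. Let $\bar g=g^*+\varepsilon$. This function also satisfies (17). For a rank $k\ge K_0\log n$, put

$$r(k)=\min\Big\{R_k,\ \Big(\frac kn\Big)^{1/(\lambda+d)},\ \Big(\frac k{n\varepsilon}\Big)^{1/d}\Big\},\qquad V(k)=\frac{k}{n\,r(k)^d}\ge\varepsilon.$$

Both are computable from $R_k$, and $r(k)\le1$ is nondecreasing in $k$.

We work on $\Omega_n$. At $r=r(k)$, each term of $r^d\bar g(r)=G(r)/v+r^{\lambda+d}+\varepsilon r^d$ is at most $Ck/n$, and one of them is at least $ck/n$. Hence

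$$V(k)\asymp\bar g(r(k)),\qquad Y_k\le CV(k). \tag{30}$$

If $R_k>r(k)$, then $V(k)$ equals $r(k)^\lambda$ or $\varepsilon$. So when Lemma 5 is used with the radii $r(k)$, condition (c) and the second part of (a) hold automatically.

Let $m$ be $s$ or $s+2$. Put $y_0=1$, and for $j=1,\dots,m$ choose

$$k_j=2^{m-j}\lceil K_0nh^dy_{j-1}^2\rceil,\qquad y_j=\min\{y_{j-1},V(k_j)\}. \tag{31}$$

Since $\varepsilon\le y_j\le y_{j-1}$, we have $k_j\ge2k_{j+1}$ and $K_0\log n\le k_j\le n$. By (17) and (30), $y_j\asymp V(k_j)\asymp\bar g(r(k_j))$. In particular,

$$Y_{k_j}\sqrt{\log n/k_j}\le Cy_j\,\varepsilon/y_{j-1}\le C\varepsilon.$$

Apply Lemma 5 to the last $s$ ranks, taken in increasing order, with $\rho_i=r(k_{m+1-i})$. Only (b) remains to be checked.

Put $\alpha_j=\log(y_{j-1}/y_j)\ge0$ and $u_j=d\log(r(k_j)/h)$. From $r(k_j)^d\asymp h^dy_{j-1}^2/y_j$ we get

$$u_j=\alpha_j-\sum_{i<j}\alpha_i+O(1). \tag{32}$$

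By (17),

$$\alpha_{j+1}\le\frac\lambda d(u_j-u_{j+1})+O(1)=\frac\lambda d(2\alpha_j-\alpha_{j+1})+O(1).$$

Thus $\alpha_j\ge\frac{\lambda+d}{2\lambda}\alpha_{j+1}-O(1)\ge\zeta\alpha_{j+1}-O(1)$, where $\zeta=\frac12+\frac1{4s}$. Let $e_l=l-1$ for $1\le l<s$, and $e_l=s$ for $l\ge s$. Summing (32), we obtain

$$\sum_{j=m-s+1}^mu_j=\alpha_m-\sum_{l=1}^{m-1}e_l\alpha_{m-l}+O(1)\le(1-S)\alpha_m+O(1),\qquad S=\sum_{l=1}^{m-1}e_l\zeta^l.$$

If $S\ge1$, this gives $\prod\rho_i\le Ch^s$. The $\rho_i$ are nondecreasing and the $w_i$ are nonincreasing, so

$$\prod\rho_i^{w_i}\le\Big(\prod\rho_i\Big)^{\lambda/s}\le C\varepsilon,$$

which is (b).

For $s\ge6$, that is, for $\lambda>10$, take $m=s$. Since $\zeta^l\ge2^{-l}(1+l/(2s))$,

$$S\ge\sum_{l=2}^{s-1}(l-1)2^{-l}+\frac1{2s}\sum_{l=2}^5l(l-1)2^{-l}=1-s2^{1-s}+\frac{21}{16s}\ge1.$$

For $s=1,\dots,5$, take $m=s+2$. Direct evaluation shows that $S$ exceeds $1.31$, $1.26$, $1.28$, $1.29$ and $1.29$ respectively. This proves $m^*\le s+2$ in general, and $m^*\le s$ for $\lambda>10$.

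For $\lambda\le2$ two ranks suffice. In this case $\bar g(r)\asymp f(x)+\varepsilon+r^\lambda$. Take $k_1=\lceil K_0\log n\rceil$. Then $r(k_1)\le h$, so $y=\min\{1,V(k_1)\}\asymp f(x)+\varepsilon$. Take $k_2=\lceil K_0nh^dy\rceil$. By (30), $r(k_2)\le Ch$ and $Y_{k_2}\le Cy$. Hence $Y_{k_2}\sqrt{\log n/k_2}\le C\varepsilon$, and Lemma 5 applies to the single rank $k_2$. ∎

For the lower bound, the perturbations of §4 are not available, because the ranks are random and the zeros of $D$ cannot be placed in advance. We place them at the observed distances instead, and average over the density.

**Lemma 7.** *For each $m\ge1$ there is $c>0$, depending on $m,d,\lambda,L$, such that for large $n$ every estimator with $m$ successive ranks satisfies*

$$\sup_{f\in\mathcal H}P_f\Big\{|T(0)-f(0)|\ge\frac{n^{-2m/(4m+d)}}{2\sqrt{\log n}}\Big\}\ge c.$$

*Proof.* Constants in this proof may depend on $m$. We may assume that no rank is repeated. Let $f_0=c_0\chi(|x|/8)+c'\varphi$ be a density with $c_0>0$ and $\|f_0\|_\lambda\le3L/4$. Identify a polynomial $Q$ of degree at most $m$ with its coefficient vector, and put

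$$D_Q(r)=Q(r^2)\chi(r),\qquad f_Q=f_0+D_Q^\sharp.$$

Choose $\eta>0$ so that, for all $Q\in[-2\eta,2\eta]^{m+1}$, we have $f_Q\in\mathcal H$ and $f_Q\ge c_0/2$ on the unit ball. Let $G_Q(r)$ be the integral of $f_Q$ over $B(0,r)$.

Let $\omega\in R^m$ be the list of distances observed at 0. It determines the ranks that were used. On the set of $\omega$ leading to a given list of ranks, its law coincides with that of the corresponding order statistics. So it has the density

$$\ell_Q(\omega)=c(\omega)\prod_{i=1}^{m+1}(\Delta_iG_Q)^{\kappa_i-1}\prod_{i=1}^mG_Q'(r_i).$$

Here $r_1<\dots<r_m$ are the sorted distances, $r_0=0$ and $r_{m+1}=\infty$. The symbol $\Delta_i$ denotes the increment over $[r_{i-1},r_i]$, the $\kappa_i$ are the gaps between the sorted ranks as in Lemma 6, and $c(\omega)$ does not depend on $Q$.

Put $h=n^{-1/(4m+d)}$ and $\varepsilon=h^{2m}/\sqrt{\log n}$, and define

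$$P_\omega(u)=\varepsilon\prod_{i\le m:\ r_i\ge h}(1-u/r_i^2),\qquad M(r)=vr^dD_{P_\omega}(r).$$

The coefficients of $P_\omega$ are $O((\log n)^{-1/2})$. Let $Q\in[-\eta,\eta]^{m+1}$, and consider $\omega$ with $\ell_Q(\omega)>0$. Then $Q\pm P_\omega$ lie in the larger cube. Both $\xi_i=\Delta_iM/\Delta_iG_Q$ and $M'(r_i)/G_Q'(r_i)$ are $O((\log n)^{-1/2})$.

The function $M_1(r)=M(r)\chi(r/(2h))$ agrees with $M$ at every $r_i$. By the Cauchy–Schwarz inequality,

$$\sum_i\xi_i^2\,\Delta_iG_Q\le\int_0^{2h}\frac{(M_1')^2}{G_Q'}\le C\varepsilon^2h^d\le C/n.$$

Call $(Q,\omega)$ *regular* if $\kappa_i-1\le2n\Delta_iG_Q+C\log n$ for all $i$. By (18), this has probability at least $1-n^{-2}$ under $f_Q$. For a regular pair, the preceding bounds give $\sum(\kappa_i-1)\xi_i^2\le C$. Hence

$$\frac{\ell_{Q+P_\omega}(\omega)\,\ell_{Q-P_\omega}(\omega)}{\ell_Q(\omega)^2}=\prod_{i\le m+1}(1-\xi_i^2)^{\kappa_i-1}\prod_{i\le m}\Big(1-\frac{M'(r_i)^2}{G_Q'(r_i)^2}\Big)\ge c,$$

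and therefore

$$c\,\ell_Q(\omega)\le\ell_{Q+P_\omega}(\omega)+\ell_{Q-P_\omega}(\omega). \tag{33}$$

Let $\pi$ be the supremum in the statement of the lemma. If $T(0)$ is at distance less than $\varepsilon/2$ from $f_Q(0)$, it is at distance more than $\varepsilon/2$ from both $f_{Q\pm P_\omega}(0)$. Integrate (33) over the regular pairs with this property. On the right side integrate first in $Q$, for fixed $\omega$, and translate by $\pm P_\omega$. This gives

$$c(1-\pi-n^{-2})(2\eta)^{m+1}\le2\pi(4\eta)^{m+1}.$$

So $\pi$ is bounded away from zero. ∎

**Proof of the lower bounds in Theorem 3.** If $m<s$, then $2m<\lambda$, and so $2m/(4m+d)<\gamma$. By Lemma 7, $m$ successive ranks cannot attain the rate $\delta^\gamma$. Hence $m^*\ge s$. A single successive rank is a fixed rank, and $\gamma_1<\gamma$, so Theorem 1 gives $m^*\ge2$. This completes the proof of Theorem 3. ∎
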